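# Maximum Likelihood and Near-Best Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egger showed that, among smooth symmetric unimodal error densities, Maximum Likelihood Estimates are Best Approximations in a norm only for the exponential power densities. We ask how nearly they can be Best Approximations, for an upper semicontinuous density $\rho$ vanishing at infinity. For unimodal $\rho$, a factor $C$ independent of the dimension is possible if and only if the level sets of $\rho$ are comparable to those of an exponential power or uniform density. The comparison holds within the factor $1+8\sqrt{C^2-1}$, which is of optimal order. For every unimodal $\rho$, the best factor in $\mathbf R^n$ is either infinite for all $n\ge3$ or equal to $n^{\gamma+o(1)}$ with an explicit $\gamma$. The exact characterization is obtained in each fixed dimension $n\geq 3$, without smoothness, symmetry or unimodality.

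&nbsp;

A vector $z\in\mathbf R^n$ of observations can be fitted from a subspace $K$ in two standard ways. Given a norm $N$, a Best Approximation (BA) is an $x\in K$ minimizing $N(z-x)$. Given a density $\rho$ for independent errors, a Maximum Likelihood Estimate (MLE) is an $x\in K$ maximizing $\prod\rho(z_i-x_i)$. The two agree when $N$ is the $\ell^p$ norm and $\rho(w)=\beta e^{-|w|^p/\nu}$, $1\le p<\infty$. Egger [**5**, Theorem 3] proved a converse. If $\rho$ is positive, even, continuously differentiable and strictly decreasing for $w>0$, and if its MLEs are the BAs of some norm for all subspaces in all dimensions, then $\rho$ has this form. The result is related to Gauss's characterization of the normal law and to its refinements [**1**, **4**, **10**], in which an MLE is required to equal a given estimator.

These theorems concern exact agreement. They leave open whether a well chosen norm might serve almost as well for logistic or Cauchy errors. To measure this, we shall say that a norm $N$ on $\mathbf R^n$ gives a *$C$-pairing* with $\rho$ if, for every one-dimensional subspace $K$ and every $z$, at least one MLE $x^*$ satisfies
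$$N(z-x^*)\le C\min_{x\in K}N(z-x).$$
Let $\Delta_n$ be the infimum of the $C\ge 1$ for which some norm on $\mathbf R^n$ gives a $C$-pairing, with $\inf\emptyset=\infty$, and put $\Delta=\sup_n\Delta_n$. The norm is arbitrary and may change with $n$. Egger's hypothesis implies $\Delta=1$. Our main result, Theorem 2, extends his theorem to every finite value of $\Delta$. Theorem 3 finds the growth exponent of $\Delta_n$ for unimodal densities, and Theorem 4 treats exact agreement in a single dimension.

Throughout, $\rho$ is an upper semicontinuous probability density tending to $0$ at $\pm\infty$, so that MLEs exist. When $\rho(0)=\max\rho$, set
$$f(w)=\log\frac{\rho(0)}{\rho(w)}\in[0,\infty],\qquad F(x)=\sum_i f(x_i).$$
The sets $\{F\le t\}$ are compact, and the residuals of MLEs are the minimizers of $F$ on $z-K$. For $t>0$ and $\sigma=\pm$, let
$$h_\sigma(t)=\max\{w\ge0: f(\sigma w)\le t\}.$$
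Call $\rho$ *centered* if $\rho(0)=\max\rho$ and $h_\pm(t)>0$ for all $t>0$. Call it *unimodal* if it is continuous at $0$, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$. A unimodal density is centered. For centered $\rho$ define
$$\omega(q)=\sup_{t>0,\ \sigma,\tau=\pm}\frac{h_\sigma(qt)}{h_\tau(t)}\quad(q>0),\qquad d=\inf_{0\le\alpha\le1}\ \sup_{q>0}\,q^{-\alpha}\omega(q).$$
The inequality $\sup_q q^{-\alpha}\omega(q)\le D$ says that, for some $c>0$,
$$c\,t^\alpha\le h_\pm(t)\le Dc\,t^\alpha\qquad(t>0).\tag{1}$$
If $\rho$ is unimodal and $\alpha=1/p>0$, this is the same as
$$\Big(\frac{|w|}{Dc}\Big)^p\le f(w)\le\Big(\frac{|w|}{c}\Big)^p\qquad(w\in\mathbf R).\tag{2}$$
If $\rho$ is unimodal and $\alpha=0$, it means that $\rho$ is constant on $[-c,c]$ and zero outside $[-Dc,Dc]$. So $d$ measures, as a ratio of scales, how far $\rho$ is from the exponential power and uniform densities.

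We begin with what the $\ell^p$ norms achieve. The bounds hold for subspaces of every dimension.

**THEOREM 1.** *Let $\rho$ be unimodal, $1\le p\le\infty$ and $\alpha=1/p$. Put*
$$W=\sup_{q>0}q^{-\alpha}\omega(q),\qquad W_n=\sup_{1/(2n)\le q\le 2n}q^{-\alpha}\omega(q),$$
*and suppose that $D=\min\{W,3W_n\}$ is finite. Then, for every subspace $K\subset\mathbf R^n$ and every $z$, some* MLE *$x^*$ satisfies $\|z-x^*\|_p\le D\min_{x\in K}\|z-x\|_p$. If $\rho$ is positive and strictly monotone on each half-line, then every* MLE *does.*

PROOF. It is enough to show that
$$F(x)<F(y)\quad\text{implies}\quad\|x\|_p\le D\|y\|_p.\tag{3}$$
Indeed, let $y$ be the residual of a BA. Either this BA is an MLE, or (3) applies to the residual $x$ of each MLE. In the strictly monotone case and for $y\neq0$, we have $F(x)<F((1+\delta)y)$ for each such $x$ and each $\delta>0$, and we let $\delta\to0$. If $y=0$ in that case, then $x=0$.

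Suppose $W<\infty$. For $p<\infty$, (2) gives (3) with the constant $W$. For $p=\infty$, we have $F(x)<\infty$ and $F(y)>0$, so $\|x\|_\infty\le Wc$ and $\|y\|_\infty>c$.

Now suppose $W_n<\infty$, and choose $t$ with $F(x)<t<F(y)$. Let $M$ and $\mu$ be the supremum and infimum of $s^{-\alpha}h_\pm(s)$ over both signs and $t/(2n)\le s\le t$. Then $M\le W_n\mu$. With $s_i=\max\{f(x_i),t/(2n)\}$, we have $|x_i|\le Ms_i^\alpha$ and $\sum s_i\le3t/2$. Hence $\|x\|_p\le M(3t/2)^\alpha$.

For those $i$ with $f(y_i)>t/(2n)$, put $t_i=\min\{f(y_i),t\}$. These numbers have sum at least $t/2$. By unimodality, $|y_i|>\mu s^\alpha$ whenever $t/(2n)\le s<t_i$, so $|y_i|\ge\mu t_i^\alpha$. Hence $\|y\|_p\ge\mu(t/2)^\alpha$, and (3) holds with the constant $3W_n$. □

**REMARKS.** In particular, $\Delta\le d$ for unimodal $\rho$. Some assumption on the shape of $\rho$ is needed here. Set the standard normal density equal to zero on $(1,2)$ and renormalize. Then $d<\infty$. However, on the line through $(3/2,0)$ with direction $(\delta,1)$, every residual of positive likelihood has second coordinate at least $1/(2\delta)$ in modulus, so $\Delta_2=\infty$.

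The proof in [**5**] uses only approximation by constants, together with the homogeneity of BAs. The first example shows that approximation by constants cannot yield a converse to Theorem 1.

**EXAMPLE 1.** Let $\rho$ be positive, unimodal and strictly monotone on each half-line, and let $K$ consist of the constant vectors. The value of any MLE lies between $\min z_i$ and $\max z_i$. Its $\ell^\infty$ error is therefore at most twice the least possible, in every dimension. This applies to the Cauchy density, for which we shall find that $\Delta_3=\infty$.

We use instead all the lines in certain planes. For $C\ge1$ put
$$\Phi(C)=\min\big\{4C+2,\ 1+8\sqrt{C^2-1}\big\}.$$
The following lemma is akin to Koldobsky's theorem that maps preserving Birkhoff–James orthogonality are multiples of isometries [**6**], and to its approximate versions [**8**]. Here the set $S$ need not be convex or symmetric. The points used in the proof come from the factorization of Lozanovskii [**7**].

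**LEMMA 1.** *Let $S\subset(-\infty,1]^2$ be compact and contain the unit vectors $e_1$ and $e_2$, and let $N$ be a norm on $\mathbf R^2$. Suppose that every line $\ell$ meeting $S$ contains a point $s\in S$ with $N(s)\le C\min_\ell N$. Then $N(e_1)\le\Phi(C)N(e_2)$.*

PROOF. Let $H$ be the convex hull of $S$, let $m(v)=\max_{s\in S}\langle s,v\rangle$, and let $N^*$ be the dual norm. We first show that
$$r\in H,\quad\langle r,u\rangle=m(u)=1\qquad\text{imply}\qquad N(r)N^*(u)\le C.\tag{4}$$
If $m(v)>0$, the minimum of $N$ on the line $\langle\cdot,v\rangle=m(v)$ is $m(v)/N^*(v)$. So some $s\in S$ on this line has $N(s)N^*(v)\le Cm(v)$. Apply this to $v=u\pm\delta u'$, where $u'\ne0$ is perpendicular to $u$, and obtain points $s_\delta^\pm$. Let $s^\pm$ be limit points as $\delta\downarrow0$. They lie on the segment $E=\{y\in H:\langle y,u\rangle=1\}$ and satisfy $N(s^\pm)N^*(u)\le C$. For $y\in E$, the inequalities $\langle s_\delta^\pm,u\pm\delta u'\rangle\ge\langle y,u\pm\delta u'\rangle$ and $\langle s_\delta^\pm,u\rangle\le1$ give $\pm\langle s_\delta^\pm-y,u'\rangle\ge0$. Thus $s^\pm$ are the endpoints of $E$, and (4) follows from the convexity of $N$.

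For $0<\theta<\pi/2$, let $r=r(\theta)$ maximize $\xi^{\cos^2\theta}\eta^{\sin^2\theta}$ over the points $(\xi,\eta)\in H\cap[0,\infty)^2$. Both coordinates of $r$ are positive, since $(1/2,1/2)\in H$. Put
$$u(\theta)=\big(\cos^2\theta/r_1,\ \sin^2\theta/r_2\big).$$
Differentiating along segments of $H$ issuing from $r$ shows that $\langle r,u\rangle=m(u)=1$. The same identities hold for $r(0)=u(0)=e_1$ and $r(\pi/2)=u(\pi/2)=e_2$.

Let $r,u$ belong to $\theta$ and $\tilde r,\tilde u$ to $\tilde\theta$. Since $\langle r,\tilde u\rangle\le1$, the Cauchy–Schwarz inequality gives
$$\langle\tilde r,u\rangle\ge\langle\tilde r,u\rangle\langle r,\tilde u\rangle\ge\Big(\sum_i\sqrt{r_iu_i\tilde r_i\tilde u_i}\Big)^2=\cos^2(\theta-\tilde\theta).$$
By (4), $\cos^2(\theta-\tilde\theta)N(r)\le CN(\tilde r)$. Dividing $[0,\pi/2]$ into $J\ge2$ equal parts, we obtain
$$N(e_1)\le\Big(\frac{C}{\cos^2(\pi/2J)}\Big)^JN(e_2).\tag{5}$$

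Next take $\theta=\pi/4$. We have $r_1\ge1/2$ because $u_1\le m(u)=1$, and $u_2\ge1/2$ because $r_2\le1$. By (4), $u_2N(r)\le CN(e_2)$. Therefore
$$\tfrac12N(e_1)\le r_1N(e_1)\le N(r)+r_2N(e_2)\le(2C+1)N(e_2),$$
which is the bound $4C+2$.

Put $\kappa=\sqrt{C^2-1}$. If $\kappa\ge3/4$, then $4C+2\le1+8\kappa$ and we are done. If $\kappa=0$, let $J\to\infty$ in (5). Otherwise take $J=\lceil2/\kappa\rceil\ge3$, so that $a=J\kappa$ lies in $[2,2.75]$. We have $\log C\le\kappa^2/2$, and $-2\log\cos x\le1.05x^2$ on $[0,\pi/6]$. The logarithm of the factor in (5) is thus at most $\kappa(a/2+2.6/a)\le2.4\kappa$. Finally, $e^{2.4\kappa}\le1+8\kappa$ on $[0,3/4]$, by convexity and $e^{1.8}<7$. □

When $\rho(0)=\max\rho$, write $R_t(x)=\max\{w\ge0:F(wx)\le t\}$ for $x\ne0$ and $t>0$. If $\mathbf 1_A$ is the indicator vector of a nonempty set $A$ of coordinates, then $R_t(\sigma\mathbf 1_A)=h_\sigma(t/|A|)$.

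**LEMMA 2.** *If $N$ gives a $C$-pairing on $\mathbf R^n$, then $\rho(0)=\max\rho$, and*
$$R_t(x)N(x)\le\Phi(C)\,R_t(y)N(y)$$
*for all $t>0$ and all nonzero $x,y$ with disjoint supports. If $n\ge3$, then $\rho$ is centered.*

PROOF. Take $z=0$ and let $K$ be the constant vectors. The pairing makes $0$ an MLE, so $\rho(0)^n\ge\rho(w)^n$ for all $w$.

For the inequality we may assume that $R_t(x)>0$, and then rescale so that $R_t(x)=1$. Note that
$$F(\xi x+\eta y)=F(\xi x)+F(\eta y),$$
with both terms nonnegative. If $R_t(y)=0$, then for each $\delta>0$ the only point with $F\le t$ on the line through $x$ and $\delta y$ is $x$. The pairing gives $N(x)\le C\delta N(y)$ for every $\delta>0$, which is absurd. So we may also assume that $R_t(y)=1$.

The set $S=\{(\xi,\eta):F(\xi x+\eta y)\le t\}$ is compact, lies in $(-\infty,1]^2$, and contains $e_1$ and $e_2$. On a line meeting $S$, every minimizer of $F(\xi x+\eta y)$ belongs to $S$. Lemma 1 therefore applies to the norm $N(\xi x+\eta y)$, and it gives the inequality.

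Since $\rho$ is a density, $h_\sigma(t)>0$ for some $\sigma$ and $t$. If $n\ge3$, the choice $x=\sigma e_1$, $y=\pm(e_2+e_3)$ shows that $h_\pm(t/2)>0$. Repeating the argument and using the monotonicity of $h_\pm$, we see that $\rho$ is centered. □

For centered $\rho$, the function $\omega$ is positive and nondecreasing, with $\omega(1)\ge1$ and $\omega(qq')\le\omega(q)\omega(q')$. If $\omega(2)<\infty$, it is finite everywhere. In that case Fekete's lemma, applied to the subadditive functions $\log\omega(e^{x})$ and $\log\omega(e^{-x})$, shows that the limits
$$\overline\alpha=\lim_{q\to\infty}\frac{\log\omega(q)}{\log q},\qquad\underline\alpha=\lim_{q\to\infty}\frac{-\log\omega(1/q)}{\log q}$$
exist, that $0\le\underline\alpha\le\overline\alpha<\infty$, and that
$$\omega(q)\ge q^{\overline\alpha},\qquad\omega(1/q)\ge q^{-\underline\alpha}\qquad(q\ge1).\tag{6}$$
These are the Matuszewska indices of $h_\pm$ [**2**], taken over the whole half-line. Put
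$$\gamma=\max\Big\{\frac{\overline\alpha-\underline\alpha}{2},\ \overline\alpha-1\Big\}.$$

**LEMMA 3.** *Let $n\ge3$, suppose that some norm gives a $C$-pairing on $\mathbf R^n$, and write $\Phi=\Phi(C)$. Then $\omega(2)<\infty$ and $\Phi\ge(n-1)^\gamma$. Moreover, there are positive numbers $\lambda(1),\dots,\lambda(n-1)$ with*
$$\omega(k/m)\le\Phi\,\frac{\lambda(k)}{\lambda(m)}\qquad(k+m\le n),\tag{7}$$
$$\Phi^{-1}k^{\overline\alpha}\le\lambda(k)\le\Phi\,k^{\underline\alpha}\qquad(k\le n-1).\tag{8}$$

PROOF. Let $\lambda(m)$ be the average of $N(\mathbf 1_A)$ over the sets $A$ of size $m$, and scale the norm $N$ so that $\lambda(1)=1$. The triangle inequality gives $\lambda(m)\le m$. For disjoint sets $A$ and $B$ of sizes $m$ and $k$, Lemma 2 gives
$$h_\sigma(t/m)N(\mathbf 1_A)\le\Phi\,h_\tau(t/k)N(\mathbf 1_B).$$
Averaging over all such pairs proves (7), and in particular $\omega(2)<\infty$. The cases $m=1$ and $k=1$ of (7), together with (6), give (8). Finally, (8) and $\lambda(k)\le k$ imply $\Phi\ge k^\gamma$ for $k\le n-1$. □

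We can now characterize the unimodal densities for which a pairing holds with a constant independent of the dimension. The necessary condition does not need unimodality. The passage from blocks of equal coordinates to a power follows the pattern of Zippin's characterization of the $\ell^p$ and $c_0$ bases [**11**].

**THEOREM 2.** *Let $\rho$ be an upper semicontinuous density vanishing at infinity. If $\Delta<\infty$, then $\rho$ is centered, and there are $p\in[1,\infty]$ and $c>0$ such that*
$$c\,t^{1/p}\le h_\pm(t)\le\Phi(\Delta)\,c\,t^{1/p}\qquad(t>0).$$
*If $\rho$ is unimodal, then $\Delta$ is finite if and only if $d$ is finite, and in that case*
$$\Delta\le d\le\min\big\{4\Delta+2,\ 1+8\sqrt{\Delta^2-1}\big\}.$$

PROOF. Let $C>\Delta$ and $\Phi=\Phi(C)$. A $C$-pairing exists in every dimension, so $\rho$ is centered and Lemma 3 forces $\gamma=0$. Thus $\underline\alpha$ and $\overline\alpha$ have a common value $\alpha\in[0,1]$.

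Fix positive integers $k$, $m$ and $J$, and apply Lemma 3 in a dimension $n\ge3\max\{k,m\}^J$. Put $m_j=k^jm^{J-j}$ for $0\le j\le J$. Since $m_{j+1}/m_j=k/m$, (7) gives
$$\omega(k/m)\le\Phi\,\lambda(m_{j+1})/\lambda(m_j)\qquad(0\le j<J).$$
Multiplying these inequalities and using (8), we get
$$\omega(k/m)^J\le\Phi^J\,\frac{\lambda(k^J)}{\lambda(m^J)}\le\Phi^{J+2}(k/m)^{J\alpha}.$$
Take $J$-th roots and let $J\to\infty$. It follows that $\omega(q)\le\Phi q^\alpha$ for rational $q>0$, and by monotonicity for all $q>0$. As $\alpha$ does not depend on $C$, we may let $C\downarrow\Delta$. This is (1) with $D=\Phi(\Delta)$, and we take $p=1/\alpha$. The remaining assertions follow from Theorem 1. □

**REMARKS.** Under the hypotheses of [**5**, Theorem 3], $\rho$ is positive and unimodal and $\Delta=1$. Positivity excludes $p=\infty$, and (2) with $D=1$ is the conclusion of that theorem. For unimodal $\rho$ in general, Theorems 1 and 2 show that a pairing with constant $C$ for one-dimensional subspaces and arbitrary norms, in all dimensions, yields one with constant $\Phi(C)$ for all subspaces and a single $\ell^p$ norm.

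Both estimates in Theorem 2 are sharp, the upper one up to a numerical factor in $d-1$.

**EXAMPLE 2.** Let $C>1$ and $L=C+\sqrt{C^2-1}$, and let $\rho$ be proportional to $e^{-f}$, where
$$f(w)=L^2w^2-(L^2-1)\log(1+w^2).$$
This density meets all the regularity conditions of [**5**]. We have $f'(w)=2w\,a(w)$ with $1\le a(w)\le L^2$. Also, $f(w)/w^2$ tends to $1$ at the origin and to $L^2$ at infinity. Hence $d=L$.

If $r\neq0$ is the residual of an MLE from $K$, the vector $v=(a(r_i)r_i)$ is orthogonal to $K$. The inequality $a^2+L^2\le(1+L^2)a$ on $[1,L^2]$ gives Kantorovich's estimate
$$2L\|v\|_2\|r\|_2\le\|v\|_2^2+L^2\|r\|_2^2\le(1+L^2)\langle v,r\rangle.$$
For $y\in r+K$ we have $\langle v,r\rangle=\langle v,y\rangle\le\|v\|_2\|y\|_2$. Thus $\|r\|_2\le\frac12(L+L^{-1})\|y\|_2=C\|y\|_2$. So $\Delta\le C$, while $d-1\ge\sqrt{C^2-1}$.

For the lower estimate, take instead $f(w)=|w|+(L-1)\min\{|w|,1\}$. Again $d=L$. Since $f$ is concave on each half-line, the set $S$ in the proof of Lemma 2 lies in the half-plane $\xi+\eta\le1$. Then (4), with $r=e_1$ and $u=(1,1)$, allows $\Phi(C)$ to be replaced by $C$ in Lemmas 2 and 3 and in the proof of Theorem 2. Hence $\Delta=d$.

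When $\Delta$ is infinite, one would like to know how quickly the best pairing deteriorates and which norm to use. To leading order in the exponent, no norm improves on a suitable $\ell^p$ norm.

**THEOREM 3.** *Let $\rho$ be unimodal. If $\omega(2)=\infty$, then $\Delta_n=\infty$ for every $n\ge3$. If $\omega(2)<\infty$, then*
$$\tfrac16(n-1)^\gamma\le\Delta_n\le n^{\gamma+o(1)}\qquad(n\ge3,\ n\to\infty).$$
*The upper bound is attained, for subspaces of every dimension, by the $\ell^p$ norm with $1/p=\min\{1,(\underline\alpha+\overline\alpha)/2\}$.*

PROOF. The first assertion and the lower bound follow from Lemma 3, since $\Phi(C)\le6C$. For $\alpha=1/p$ as stated, we have $\gamma=\max\{\overline\alpha-\alpha,\ \alpha-\underline\alpha\}$. By the definition of the indices, for each $\delta>0$ there is a constant $M_\delta$ such that
$$q^{-\alpha}\omega(q)\le M_\delta\max\{q,1/q\}^{\gamma+\delta}\qquad(q>0).$$
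Theorem 1 now gives $\Delta_n\le3M_\delta(2n)^{\gamma+\delta}$. □

**EXAMPLE 3.** Write $\asymp$ for equality up to factors depending only on $\rho$. For the logistic density, and for the density corresponding to Huber's loss, $h_\pm(t)\asymp\max\{\sqrt t,t\}$. For the density $e^{-c(w^2+|w|)}$ of [**5**, Example 2], $h_\pm(t)\asymp\min\{\sqrt t,t\}$. In all three cases $\omega(q)\asymp\max\{\sqrt q,q\}$, so $\gamma=1/4$, and $W_n\asymp n^{1/4}$ for $p=4/3$. Thus $\Delta_n\asymp n^{1/4}$, and $\ell^{4/3}$ is optimal among all norms up to a constant factor.

The same computation for $\rho(w)=\frac34\max\{1-w^2,0\}$ gives $\Delta_n\asymp n^{1/4}$, attained by $\ell^4$. For $\beta e^{-|w|^s}$ with $0<s<1$, it gives $\Delta_n\asymp n^{1/s-1}$, attained by $\ell^1$. For the Cauchy density, $h_\pm(t)=\sqrt{e^t-1}$ and $\omega(2)=\infty$. Here no norm on $\mathbf R^3$ gives a pairing with any finite constant. The same is true of every Student density.

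We return finally to exact agreement. One dimension for the space and one for the subspaces are enough, and no assumption on the shape of $\rho$ is needed. The iteration in the proof goes back to Bohnenblust [**3**].

**THEOREM 4.** *Let $\rho$ be an upper semicontinuous density vanishing at infinity, and fix $n$ and $k$ with $1\le k\le n-2$. Suppose that for every $C>1$ there is a norm on $\mathbf R^n$ such that, for each $k$-dimensional subspace $K$ and each $z$, some* MLE *has error at most $C$ times that of a* BA. *Then either $\rho(w)=\beta e^{-|w|^p/\nu}$ with $1\le p<\infty$, or $\rho$ is uniform on an interval $[-c,c]$. Conversely, these densities have the stated property with $C=1$.*

PROOF. The converse is the case $W=1$ of Theorem 1. For the direct assertion, put $n'=n-k+1\ge3$ and consider subspaces $K_0\oplus\mathbf R^{k-1}$, where $K_0\subset\mathbf R^{n'}$ is one-dimensional. The likelihood factors, so an MLE projects to an MLE from $K_0$. Passing to the quotient norm on $\mathbf R^{n'}$ preserves the distance to the subspace and does not increase the error of the MLE. Hence there are norms $N_j$ on $\mathbf R^{n'}$ giving $C_j$-pairings, with $C_j\to1$. By Lemma 2, $\rho$ is centered.

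Normalize so that $N_j(e_3)=1$, and identify $\mathbf R^2$ with the span of $e_1$ and $e_2$. Apply Lemma 2 in both directions to a nonzero $x\in\mathbf R^2$ and $y=\tau e_3$. It shows that $R_t(x)>0$ and that $N_j(x)\to h_\tau(t)/R_t(x)$, for every $t$ and $\tau$. Consequently $h_+=h_-=h$, and the $N_j$ converge on $\mathbf R^2$, uniformly on bounded sets, to a norm $N$ with
$$R_t(x)=h(t)/N(x).\tag{9}$$
In particular, $N(e_1)=N(e_2)=1$.

For $w\ge0$ let $g(w)=\min_{v\ge w}f(v)$. For $t>0$, we have $g(w)\le t$ if and only if $w\le h(t)$. We claim that
$$g(N(a,b))=g(a)+g(b)\qquad(a,b\ge0).\tag{10}$$
We may assume that $(a,b)\ne0$. If $t>g(N(a,b))$, then $R=R_t(a,b)\ge1$ by (9), so
$$g(a)+g(b)\le f(Ra)+f(Rb)\le t.$$
In the other direction, let $s>g(a)$ and $s'>g(b)$. Then $(a,b)$ lies in the rectangle $[0,h(s)]\times[0,h(s')]$, and $F\le s+s'$ at each of its vertices. By (9), $N\le h(s+s')$ at the vertices, and therefore at $(a,b)$. So $g(N(a,b))\le s+s'$, and (10) is proved.

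Define $b_1=1$ and $b_{m+1}=N(b_m,1)$. By (10) and induction, $g(b_mw)=mg(w)$, and hence $h(mt)=b_mh(t)$. The sequence $b_m$ is therefore nondecreasing and completely multiplicative, so $b_m=m^\alpha$ for some $\alpha\ge0$. Since $b_2=N(1,1)\le2$, we have $\alpha\le1$. Thus $h(t)=ct^\alpha$ for rational $t>0$, and by monotonicity for all $t>0$.

Suppose $\alpha>0$. We have $f(\pm ct^\alpha)\le t$, while $f(w)\le t$ implies $|w|\le ct^\alpha$. Hence $f(w)=(|w|/c)^{1/\alpha}$.

Suppose $\alpha=0$. Then $f(\pm c)=0$, and $f=\infty$ outside $[-c,c]$. By (9), $N\ge\|\cdot\|_\infty$ and $N(\pm1,\pm1)\le1$, so $N=\|\cdot\|_\infty$. Let $0<|w|<c$, and consider the line through $(w,w)$ and $(c\operatorname{sgn}w,0)$. On this line the minimum of $F$ is $0$, and $N$ is minimized only at $(w,w)$. The $C_j$-pairings supply points of the line at which $F=0$ and $N_j\le C_jN_j(w,w)$. These points converge to $(w,w)$, and lower semicontinuity gives $f(w)=0$. So $\rho$ is uniform on $[-c,c]$. □

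The restriction $k\le n-2$ cannot be removed.

**EXAMPLE 4.** Let $\rho(w)=\frac14e^{-\sqrt{|w|}}$ and let $K$ be a hyperplane in $\mathbf R^n$. If $z\in K$, then $z$ is the only MLE. Otherwise the residuals form a set $\{r:\langle r,v\rangle=1\}$, on which
$$F(r)\ge\|r\|_1^{1/2}\ge\|v\|_\infty^{-1/2}.$$
Both inequalities become equalities at a suitable multiple of a coordinate vector. Hence every MLE from a hyperplane is an $\ell^1$ BA, although $\rho$ is not one of the densities of Theorem 4.

For unimodal errors, then, the link between likelihood and the $\ell^p$ norms persists when agreement is only approximate. A norm can follow the MLE within a fixed factor in all dimensions only if an $\ell^p$ norm can. When none can, the loss is either unbounded in three dimensions or grows with an exponent that can be read from the level sets of the density.
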